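\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Receiver's Rate--Distortion--Leakage Function for Unconditionally Private Approximation of Sum-Type Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ parties hold databases of $n$ entries over fixed finite
alphabets, and that one of them, the receiver, wants a normalized
sum-type function with worst-case expected error $D$. Any $t$ passive
parties must learn no more than an exact computation would tell them, up
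to a statistical distance that is $o(n^{-1/2})$ and decays with exponent
$E\in[0,\infty]$. We determine the receiver's optimal communication rate
over all interactive protocols with a fixed message schedule. With
correlated randomness, the number of bits per entry that she must send is
an explicit single-letter function $R(D,E)$. With only local and public
randomness, the least traffic on her $d>t$ links is
$\frac{d}{d-t}R(D,E)$, provided that $k\ge 2t+2$ and the other parties
form a $(t+1)$-connected network. For two parties with correlated
randomness who both want their normalized binary Hamming distance within
$D<1/2$, the optimal total rate is $2\min\{1,h(\frac12-D)+E\}$, where $h$
is the binary entropy.
\end{abstract}

\section{Introduction}

We study a network of $k$ semi-honest parties, in which party $i$ holds a
deterministic sequence $\bx_i$ of $n$ entries. The first party, Alice,
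wants an estimate of a normalized sum-type function
$f=\frac1n\sum_{l}\phi(x_{1,l},\ldots,x_{k,l})$. Wang, Rane, Ishwar and
Sun~\cite{WRIS} introduced a distortion-theoretic formulation of this
problem. By evaluating $f$ securely on a random sample, they made both
the distortion and the number of bits per entry vanish. Their protocols
reveal the sampling locations and the value of the function on the
sample. They therefore lack the \emph{functional privacy} of Feigenbaum
\emph{et al.}~\cite{FIMNSW}, under which an approximation may disclose
only what the exact value would. It was conjectured in~\cite{WRIS} that
hiding the locations takes on the order of $n$ bits.

Behind that conjecture lies the basic question of the formulation. When
full privacy is required, how much communication does a tolerance $D$
save? We answer it for the communication of the receiver. Write $X$ for
Alice's symbol and $Y$ for the symbols of everyone else. If the leakage
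is $o(n^{-1/2})$ and has exponent $E$, the answer is governed by
\begin{equation}\label{eqn:R}
R(D,E):=\sup_{\substack{P,P':\;P_X=P'_X\\ f(P)-f(P')>2D}}
\min\{J_E(P),J_E(P')\},
\end{equation}
where
\[
J_E(P):=\min\{H_P(X),\,H_P(X|Y)+E\}.
\]
Here $P,P'$ are distributions of $(X,Y)$, $f(P):=\Ex_P\,\phi(X,Y)$, and
an empty supremum is zero. Symbols of Alice whose rows in $\phi$ differ
by a constant are merged beforehand. With correlated randomness, $R(D,E)$
is exactly the least rate at which Alice can send. With only local and
public randomness, the least traffic on her $d$ links is
$\frac{d}{d-t}R(D,E)$ for coalitions of size $t<d$, if the other parties
have an honest majority and are sufficiently connected.

For the binary Hamming distance and $D<1/2$, the formula gives
$\min\{1,h(\frac12-D)+E\}$. Distortion thus lowers the rate under
statistical privacy with a small exponent, but not under perfect privacy.
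For the correlation $\frac1n\sum_l x_ly_l$ of two binary databases, which
is the running example of~\cite{WRIS}, it gives one full bit per entry
for all $D\le1/4$ and all $E$.

Under computational assumptions the situation is different. There the
Hamming distance can be approximated privately with about $\sqrt n$
bits~\cite{FIMNSW}, and even with polylogarithmically many~\cite{IW}.
Unconditional lower bounds for secure computation, such
as~\cite{DPP,DLN}, concern a prescribed functionality, whereas here the
designer may choose any approximation. Single-letter
rate--distortion--leakage regions are known for symbol-wise functions of
memoryless sources, with leakage measured by mutual information per
symbol (see~\cite{YC} and its references). That measure does not detect
the leakage of a small sample. We know of no earlier exact rate for a
functionally private approximation.

The closest work in method concerns exact computation without privacy.
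Ahlswede and Csisz\'ar~\cite{AC} showed that computing a sensitive
function, such as the joint type, needs the Slepian--Wolf rate $H(X|Y)$
(see also~\cite{ElGamal,KW}). Their conclusion fails as soon as
distortion is allowed, because sampling then suffices. Our converse shows
that privacy restores it. We borrow from~\cite{ElGamal,KW} the idea of
perturbing the side information, and from~\cite{CK} the use of the
product structure of transcripts. The new step uses privacy at two
different inputs of Alice that fit the same transcript. It shows that her
view is almost constant over the whole interval of values $f(P)$ for
which $J_E(P)$ exceeds her rate. The matching protocols do not sample.
They use binning~\cite{SW} to return the exact value outside that
interval and a fixed value inside it.

\section{Problem Formulation}\label{sec:Formulation}

Party $i$ holds $\bx_i\in\cX_i^n$ and is interested in
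$f_i=\frac1n\sum_l\phi_i(x_{1,l},\ldots,x_{k,l})$. The number $k\ge2$,
the finite alphabets and the rational-valued functions $\phi_i$ do not
depend on $n$. We call Alice the \emph{only receiver} if $\phi_i\equiv0$
for $i\ge2$. We abbreviate
\[
\bx:=\bx_1,\quad \by:=(\bx_2,\ldots,\bx_k)\in\cY^n,\quad
\phi:=\phi_1,\quad f:=f_1,
\]
where $\cY:=\cX_2\times\cdots\times\cX_k$. After scaling $\phi$ and $D$,
we may take $\phi$ to be integer-valued. We put
$s(\bx,\by):=nf(\bx,\by)$. Logarithms are binary, and we use the standard
estimates for types~\cite{CsK}.

Call $a,a'\in\cX_1$ equivalent if $\phi(a,\cdot)-\phi(a',\cdot)$ is
constant, and let $\cX$ contain one symbol from each class. Replacing
Alice's entries by their representatives changes $f$ by an amount that
she knows. Conversely, a protocol for $\cX_1$ is also a protocol for
$\cX$. We therefore assume $\bx\in\cX^n$, and (\ref{eqn:R}) refers to
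distributions on $\cX\times\cY$.

Protocols use private, error-free, two-way channels and local randomness.
The number of rounds and the amount of computation are unrestricted. The
order and the lengths of the messages are fixed in advance, and all
random strings are finite. We consider two models.
\begin{enumerate}
\item In the \emph{dealer model} the network is complete, and each party
initially receives a string. These strings have an arbitrary joint
distribution that does not depend on the inputs. They may contain, for
example, any number of oblivious transfer correlations.
\item In the \emph{plain model} the channels form a graph in which Alice
has $d$ neighbors. The only shared randomness is a public string that
everyone sees.
\end{enumerate}
The \emph{view} of a party consists of its local randomness, its initial
or public string, and its messages. Alice computes her estimate $\hat F$
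from her input and her view.

\emph{Accuracy:} As in~\cite{WRIS}, the distortion is
\[
\max_{\bx,\by}\Ex\big|\hat F-f(\bx,\by)\big|.
\]

\emph{Privacy:} Fix $1\le t<k$. A protocol has \emph{leakage} at most
$\epsilon$ if every coalition $T$ of at most $t$ parties has a simulator
with the following property. Given only the inputs and the exact values
$(\bx_i,f_i)_{i\in T}$, it produces a distribution within total variation
distance $\epsilon$ of the joint view of $T$, for all inputs. We say that
a sequence $(\epsilon_n)$ is \emph{admissible with exponent}
$E\in[0,\infty]$ if
\[
\sqrt n\,\epsilon_n\to0\quad\text{and}\quad -\tfrac1n\log\epsilon_n\to E.
\]
For instance, $n^{-0.51}$ and $2^{-\sqrt n}$ have exponent $0$, and
perfect privacy has exponent $\infty$.

\emph{Communication Cost:} In the dealer model, the \emph{load} is the
number of bits that Alice sends, divided by $n$. In the plain model, it
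is the number of bits that she sends or receives, divided by $n$. In both
cases it is a lower bound on the total cost of~\cite{WRIS}. The
\emph{optimal load} for $D\ge0$ and $(\epsilon_n)$ is the infimum of the
limit superior of the load. The infimum is over sequences of protocols
with distortion at most $D+o(1)$ and with leakage at most $\epsilon_n$
for all large $n$.

\section{Main Results}

Throughout this section $(\epsilon_n)$ is admissible with exponent $E$.

\begin{thm}\label{thm:Dealer}
In the dealer model, with Alice as the only receiver, the optimal load is
$R(D,E)$ for every $\phi$, every $D\ge0$ and every $1\le t<k$. The lower
bound uses privacy against Alice alone, and so holds for all
$\phi_2,\ldots,\phi_k$.
\end{thm}

\begin{thm}\label{thm:Plain}
In the plain model with $d>t$, and for all $\phi_2,\ldots,\phi_k$, the
optimal load is at least
\[
\frac{d}{d-t}\,R(D,E).
\]
Equality holds if Alice is the only receiver, $k\ge2t+2$, and the network
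stays connected after the removal of Alice and of any $t$ or fewer other
parties.
\end{thm}

\begin{IEEEproof}
The lower bounds in both theorems follow from
Section~\ref{sec:Key}, and the upper bounds from
Section~\ref{sec:Protocols}. Appendix~\ref{app:Main} puts them together.
\end{IEEEproof}

If $|\cX|=1$, then $R(D,E)=0$. Otherwise $R(D,E)>0$ for every $D$ below
\[
D_{\max}:=\tfrac12\max_{a,b,b'}\big(\phi(a,b)-\phi(a,b')\big).
\]
To see this, mix the point masses at the maximizing pairs $(a,b)$ and
$(a,b')$ with a little of the uniform distribution. Alice attains
$D_{\max}$ without communicating. Hence, when $|\cX|\ge2$ and the leakage
is admissible, protocols of vanishing cost have asymptotically no better
distortion than silence.

As an example, let $\phi(a,b)=ab$ on $\{0,1\}^2$ and $D<1/2$. A gap of
more than $2D$ in (\ref{eqn:R}) forces $P_X(1)>2D$. Given such a
marginal, the choices $Y\equiv1$ and $Y\equiv0$ produce that gap with
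$J_E=H(X)$. So $R(D,E)=h(\max\{\frac12,2D\})$ for every $E$.

For distances between two databases, both parties can meet their lower
bounds at once. This determines the total cost.

\begin{cor}\label{cor:Total}
Let $k=2$ and $\phi_1(a,b)=\phi_2(a,b)=\psi(a-b)$, where $q$ is prime and
$\psi:\mathbb Z_q\to\mathbb Q$ is not constant. Suppose that both parties
require distortion $D<\frac12(\max\psi-\min\psi)$. Then
\[
R(D,E)=\min\{\log q,\;H_\psi(D)+E\},
\]
where $H_\psi(D)$ is the supremum of $\min\{H(Z),H(Z')\}$ over
$\mathbb Z_q$-valued variables with $\Ex\psi(Z)-\Ex\psi(Z')>2D$. In the
dealer model, the optimal total number of bits per entry is $2R(D,E)$.
For the binary Hamming distance it is $2\min\{1,h(\frac12-D)+E\}$.
\end{cor}

\begin{IEEEproof}
The argument is in Appendix~\ref{app:Total}.
\end{IEEEproof}

\section{Insensitivity of Private Transcripts}\label{sec:Key}

This section contains the converse. We first isolate the properties of a
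protocol that it uses. We then prove a local inequality for two inputs of
Alice, and extend it to an interval of values of $f$.

\subsection{The Structure of the Transcript}

The \emph{transcript} $\tau$ consists of Alice's initial or public string
and all messages on her links. It excludes her local randomness.

\begin{lem}\label{lem:Transcript}
A protocol with leakage at most $\epsilon$ and load $\ell$ has the
following properties.
\begin{enumerate}
\item[(a)] $\Pr[\tau|\bx,\by]=A_\tau(\bx)B_\tau(\by)$ for nonnegative
functions $A_\tau,B_\tau$. The law of $\hat F$ given $\bx$ and $\tau$
does not depend on $\by$.
\item[(b)] If $s(\bx,\by)=s(\bx,\by')$, then
\[
\sum_\tau A_\tau(\bx)\,|B_\tau(\by)-B_\tau(\by')|\le4\epsilon.
\]
\item[(c)] For each $\by$ there is a measure $\omega_\by$ on transcripts
such that
\[
\Pr[\tau\in\mathcal S|\bx,\by]\le\epsilon+\omega_\by(\mathcal S)
\quad\text{for all }\bx,\mathcal S.
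\]
Its total mass is at most $2^{n\ell}$ in the dealer model, and at most
$(n+1)^{O(1)}2^{n\ell(d-t)/d}$ in the plain model with $d>t$.
\end{enumerate}
In the dealer model, only privacy against Alice is needed.
\end{lem}

\begin{IEEEproof}
The argument is in Appendix~\ref{app:Transcript}.
\end{IEEEproof}

\subsection{Comparing Two Inputs of Alice}

Assume $|\cX|\ge2$, which implies $|\cY|\ge2$. Let $g$ be the greatest
common divisor of the differences $\phi(a,b)-\phi(a,b')$. The residue of
$s(\bx,\by)$ modulo $g$ then depends only on the type of $\bx$. Let $M$
be the least common multiple of the nonzero numbers of the form
\begin{equation}\label{eqn:Delta}
\Delta=\phi(a_1,b_1)-\phi(a_1,b_2)-\phi(a_2,b_1)+\phi(a_2,b_2),
\end{equation}
and put $\sigma:=M\lceil\sqrt n\,\rceil$. Note that $g$ divides $M$. We
use the pseudometric
\[
\dist(\bx,\bx'):=\min_\pi\big|\{l:x_l\ne\pi(x'_l)\}\big|,
\]
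where $\pi$ ranges over the permutations of $\cX$.

Fix $\beta,\eta\in(0,1)$. A \emph{noisy copy} of $\bu\in\cY^n$ is
obtained by replacing each entry, independently with probability $\eta$,
by a uniform symbol. The letters $c,C$ denote positive constants, which
may change from line to line. They depend on $\phi$ and on the fixed
parameters, but not on $n$, the sequences or the protocol. We need the
following form of the classical local limit theorem.

\begin{lem}\label{lem:Local}
Fix $K>0$. Let $\by$ have independent entries, each taking every value
with probability at least $\eta/|\cY|$. Suppose that every symbol of
$\cX$ occurs in $\bx$ at least $\beta n$ times within
$L\subseteq\{1,\ldots,n\}$, and let $Z:=\sum_{l\in L}\phi(x_l,y_l)$. For
large $n$, we have $\Pr[Z=z]\ge c/\sqrt n$ whenever $z\equiv Z\pmod g$
and $|z-\Ex Z|\le K\sqrt n$.
\end{lem}

\begin{IEEEproof}
The argument is in Appendix~\ref{app:Local}.
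\end{IEEEproof}

By Lemma~\ref{lem:Transcript}(b), $B_\tau(\by)$ is close to a function of
$s(\bx,\by)$ for the inputs $\bx$ that fit $\tau$. The next lemma shows
that two distant inputs can share this property only if the function
hardly changes under a shift by $\sigma$.

\begin{lem}\label{lem:Pair}
Suppose that every symbol occurs at least $2\beta n$ times in $\bx$, and
that $\dist(\bx,\bx')>\beta n$. Let $\by$ be a noisy copy of any $\bu$.
Let $W$ be the set of integers that are congruent to $s(\bx,\by)$ modulo
$g$ and lie within $2\sigma$ of $\Ex s(\bx,\by)$. For large $n$ and all
$G,G':\mathbb Z\to\mathbb R$,
\begin{multline*}
\frac1{\sqrt n}\sum_{s\in W}|G(s+\sigma)-G(s)|\\
\le C\,\Ex\big|G(s(\bx,\by))-G'(s(\bx',\by))\big|.
\end{multline*}
\end{lem}

\begin{IEEEproof}
The argument is in Appendix~\ref{app:Pair}.
\end{IEEEproof}

\subsection{Obtaining the Converse from the Local Inequality}

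To apply Lemma~\ref{lem:Pair}, we pair each $\bx$ with a distant $\bx'$
that fits the same transcript. If many inputs fit both $\tau$ and $\bu$,
we take one of those. Otherwise we take an input that fits $\tau$ alone.
The second choice magnifies the leakage, and this is where the exponent
$E$ enters. An interval of values of $f$ is crossed in $O(\sqrt n)$
shifts, which accounts for the factor $\sqrt n$ below.

\begin{lem}\label{lem:Converse}
Let $E<\infty$ and $0\le R<R(D,E)$. There are $\gamma,c>0$ such that the
following holds for all large $n$. If a protocol has distortion at most
$D+c$ and satisfies (a)--(c) of Lemma~\ref{lem:Transcript} with measures
of total mass at most $2^{nR}$, then
\[
\sqrt n\,\big(1+2^{n(E-\gamma)}\big)\,\epsilon\ge c.
\]
\end{lem}

\begin{IEEEproof}
The argument is in Appendix~\ref{app:Converse}.
\end{IEEEproof}

\section{Protocols}\label{sec:Protocols}

We give one protocol for each model, with Alice as the only receiver. In
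both, she compresses her sequence with the same code, and the parties
evaluate the decoder securely. Fix $R>R^*:=R(D,E)$.

\subsection{The Binning Code}\label{sec:Code}

For each distribution $p$ on $\cX$, definition (\ref{eqn:R}) shows that
the set
\[
\{f(P):P_X=p,\ J_E(P)>R^*\}
\]
has diameter at most $2D$. Choose $z_p\in[\min\phi,\max\phi]$ so that
this set lies in $[z_p-D,z_p+D]$. For $\bx$ of type $p$, define
\[
\Phi(\bx,\by):=\begin{cases}
\bot,&|f(\bx,\by)-z_p|\le D,\\
s(\bx,\by),&\text{otherwise.}
\end{cases}
\]
Alice's estimate is $z_p$ if she receives $\bot$, and $s/n$ if she
receives $s$. The value $\Phi$ depends only on $\bx$ and $f(\bx,\by)$,
and it leads to an error of at most $D$.

Alice's \emph{codeword} consists of $p$ and $\lceil nR\rceil$ further
bits. If $H(p)\le R^*$, these bits identify $\bx$ within its type class,
and the decoder computes $\Phi$ directly. If $H(p)>R^*$, they are the
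image of $\bx$ under a uniformly random function known to all parties.
The decoder then lists the \emph{candidates}, which are the sequences
$\bx'$ of type $p$ with $|f(\bx',\by)-z_p|>D$. It returns $s(\bx',\by)$
for the first candidate with the given image, and $\bot$ if there is
none.

\begin{lem}\label{lem:Code}
For all inputs, the decoder's output differs from $\Phi(\bx,\by)$ with
probability at most
\[
\delta_n:=(n+1)^{|\cX||\cY|}\,2^{-n(E+R-R^*)}.
\]
In particular, it never differs if $E=\infty$.
\end{lem}

\begin{IEEEproof}
Only the case $H(p)>R^*$ needs attention. The joint type $P$ of a
candidate with $\by$ has $J_E(P)\le R^*$, and hence
$H_P(X|Y)\le R^*-E$. So there are at most
$(n+1)^{|\cX||\cY|}2^{n(R^*-E)}$ candidates. An error requires a
candidate other than $\bx$ to have the same image as $\bx$. Each has
probability at most $2^{-nR}$ of doing so.
\end{IEEEproof}

\subsection{Truth-Table Protocol for the Dealer Model}\label{sec:Table}

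We use the one-time truth table of Ishai \emph{et al.}~\cite{IKMOP}. Let
$w_1$ be Alice's codeword, and let $w_i$ be a binary encoding of $\bx_i$
for $i\ge2$.
\begin{enumerate}
\item The dealer gives everyone the binning function, and gives party $i$
a uniform mask $r_i$. It also distributes additive shares of the table
whose entry $(v_1,\ldots,v_k)$ is the decoder's output on
$(v_1\oplus r_1,\ldots,v_k\oplus r_k)$.
\item Each party announces $v_i=w_i\oplus r_i$. Alice sends $v_1$ only to
party $2$, who forwards it.
\item Each party looks up its share of the entry $(v_1,\ldots,v_k)$.
\item The other parties send these shares to Alice, who adds them to her
own.
\end{enumerate}
To a coalition of fewer than $k$ parties, its table shares and the masked
inputs of the others are uniform and independent. If it contains Alice,
it also sees shares that are uniform subject to reconstructing the
output. The load is $R+o(1)$.

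\subsection{Ramp-Sharing Protocol for the Plain Model}\label{sec:Ramp}

Assume the conditions for equality in Theorem~\ref{thm:Plain}. By
Menger's theorem, any two nonadjacent parties other than Alice are joined
by $t+1$ internally disjoint paths that avoid her. Sending additive
shares along these paths gives a private channel~\cite{DDWY,WRIS}.
By~\cite{BGW}, any $2t+1$ or more parties with pairwise private channels
can evaluate any finite function with perfect privacy against $t$ passive
parties. The $k-1$ other parties can therefore do so without Alice. She
supplies her input through a ramp scheme~\cite{BM}, over a field of
characteristic two with more than $d$ elements.
\begin{enumerate}
\item Alice appends to her codeword a uniform pad of $O(\log n)$ bits,
which is as long as the decoder's output.
\item She cuts the result into blocks of $d-t$ field elements. For each
block she forms a polynomial of degree less than $d$. Its $t$ lowest
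coefficients are uniform, and its other coefficients are the block. Her
neighbors receive its values at $d$ distinct points.
\item The other parties securely evaluate the function that interpolates
the shares, runs the decoder and adds the pad. One neighbor of Alice
receives the result.
\item That neighbor forwards the result to Alice, who removes the pad.
\end{enumerate}
Any $t$ values of each polynomial are uniform and independent of the
block. A coalition without Alice thus sees uniform shares and, at most, an
independent uniform result. A coalition with Alice can compute the padded
result from the decoder's output. The load is $\frac{d}{d-t}R+o(1)$.

\section{Privacy of Sampling-Based Approximations}\label{sec:Sampling}

The scale $n^{-1/2}$ in the definition of admissibility cannot be
enlarged. If $\kappa:=\sqrt n\,\epsilon_n\to\infty$, where
$\epsilon_n\le1$, then the optimal load in the settings of
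Section~\ref{sec:Protocols} is zero, even for $D=0$. This follows by
combining the sampling of~\cite{WRIS} with the standard device of masking
by noise. Put $m:=\lceil n/\sqrt\kappa\,\rceil$ and
$w:=\lceil m/\sqrt\kappa\,\rceil$. Let Alice's codeword be her entries at
$m$ public random locations. Let the decoder return the sum $S$ of $\phi$
over these locations, plus noise that is uniform on $\{0,\ldots,w-1\}$.
The noise is the sum modulo $w$ of uniform contributions from the other
parties. By~\cite[Lemma~2]{WRIS}, $\Ex|S-mf|=O(\sqrt m)$. A simulator
that uses $\lfloor mf\rfloor$ in place of $S$ therefore errs by
\[
O(\sqrt m/w)=O(\kappa^{3/4}/\sqrt n)=o(\epsilon_n).
\]
The load is $O(m/n)$ and the distortion is $O(w/m+m^{-1/2})$, and both
vanish.

Our converse also yields the conjecture of~\cite{WRIS}, which is close in
spirit to the linear bound for single-server private information
retrieval~\cite{CGKS}. Say that a protocol \emph{conceals the sampling
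locations} if it meets two conditions. First, each party $i$ outputs the
average of $\phi_i$ over a common uniform set of $m$ locations. Second,
the view of each single party can be simulated perfectly, jointly with
all outputs, from that party's own input and output.

\begin{cor}\label{cor:Conceal}
Suppose that some $\phi_i$ is not a sum of functions of one party's
symbol each. Then, in either model, concealing the sampling locations
takes $\Omega(n)$ bits, uniformly in $1\le m\le n$.
\end{cor}

\begin{IEEEproof}
There are a party $j$, symbols $a_0,a_1$ of that party, and tuples
$b_0,b_1$ of the other parties' symbols, such that
\[
\phi_i(a_0,b_0)+\phi_i(a_1,b_1)\ne\phi_i(a_0,b_1)+\phi_i(a_1,b_0).
\]
Otherwise, changing one symbol at a time would express $\phi_i$ as such a
sum. Regard party $j$ as Alice, merge the others, and give each side
$n':=\lfloor n/2\rfloor$ bits. Alice encodes a bit $\xi$ as
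$(a_\xi,a_{1-\xi})$, and the other side encodes a bit $\zeta$ as
$(b_\zeta,b_{1-\zeta})$. A fixed entry is added if $n$ is odd.

The joint type of the encoded sequences depends only on the Hamming
distance of the two strings. Hence so does the joint law of the outputs.
Moreover, $f_i$ is an affine function of the normalized distance, with
slope bounded away from zero. Run the protocol a constant number of
times, and forward the outputs of party $i$ to Alice. They are bounded
and unbiased, so she can estimate the normalized distance with distortion
$1/4$. The leakage to her is zero. Lemma~\ref{lem:Converse}, with
$D=1/4$, $E=1$ and $R=1/2$, shows that she sends more than $n'/2$ bits
over these runs when $n$ is large.
\end{IEEEproof}

\section{Concluding Remarks}

We have determined the optimal load of a single receiver for every
normalized sum-type function, every distortion and every admissible
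leakage. Above leakage $n^{-1/2}$, sampling makes the load vanish. Below
it, binning is optimal, and the load is given by (\ref{eqn:R}) up to the
network factor $\frac{d}{d-t}$.

Several questions remain. We do not know the optimal load when
$\sqrt n\,\epsilon_n$ tends to a positive constant. In the plain model
with $k=2t+1$ we have only the lower bound, since the other parties then
lack an honest majority. Our protocols make no attempt to limit
computation or the traffic among the other parties, and the optimal total
cost for general functions is open.

\appendices

\section{Proof of Theorems~\ref{thm:Dealer} and~\ref{thm:Plain}}
\label{app:Main}

\emph{Lower bounds.} Put $E':=\min\{E,\log|\cX|\}$. Then $J_{E'}=J_E$,
and so $R(D,E')=R(D,E)$. Suppose that a sequence of protocols beats the
claimed bound. By Lemma~\ref{lem:Transcript}, there is $R<R(D,E')$ such
that the measures $\omega_\by$ have mass at most $2^{nR}$ for large $n$.
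By Lemma~\ref{lem:Converse}, the quantity
$\sqrt n(1+2^{n(E'-\gamma)})\epsilon_n$ stays bounded away from zero.
This contradicts admissibility.

\emph{Upper bounds.} Take the protocols of Sections~\ref{sec:Table}
and~\ref{sec:Ramp}. The view of a coalition without Alice can be
simulated perfectly from its inputs. The view of a coalition with Alice
can be simulated perfectly from its inputs, the binning function and the
decoder's output. Its simulator draws the binning function and uses
$\Phi$ as the output. By Lemma~\ref{lem:Code}, the leakage is at most
$\delta_n$ and the distortion is at most $D+O(\delta_n)$. If $E=\infty$,
then $\delta_n=0$. Otherwise $\epsilon_n=2^{-n(E+o(1))}\ge\delta_n$ for
large $n$. Finally, let $R$ decrease to $R(D,E)$.

\section{Proof of Corollary~\ref{cor:Total}}\label{app:Total}

All rows of $\phi$ have the same sum, so two equivalent rows are equal.
Equal rows would give $\psi$ a nonzero period, which is impossible since
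$q$ is prime and $\psi$ is not constant. Thus $\cX=\mathbb Z_q$. With
$Z:=X-Y$ we have $H(X|Y)\le H(Z)$ and $H(X)\le\log q$. Both are
equalities when $Y$ is uniform and independent of $Z$, and then $X$ is
uniform. This proves the formula for $R(D,E)$. The formula is unchanged
when the parties exchange roles, so Theorem~\ref{thm:Dealer} bounds what
each of them sends. By Lemma~\ref{lem:Converse}, these bounds hold for
all large $n$, and so they may be added.

For the upper bound, use the protocol of Section~\ref{sec:Table} and let
the parties exchange their output shares. If $R(D,E)=\log q$, they enter
their whole sequences and compute $f$ exactly.

Otherwise we use linear binning as in~\cite{KM}. Fix
$R>H_\psi(D)+E$. The set $\{\Ex\psi(Z):H(Z)>H_\psi(D)\}$ lies in some
interval $[z-D,z+D]$. Call $\mathbf w\in\mathbb Z_q^n$ a candidate if the
average of $\psi$ over $\mathbf w$ falls outside that interval. There are
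at most $(n+1)^q2^{nH_\psi(D)}$ candidates. The dealer supplies a uniform
matrix $N$ over $\mathbb Z_q$ with $\lceil nR/\log q\rceil$ rows, and the
parties enter $N\bx$ and $N\by$. The decoder returns the average of
$\psi$ over the first candidate with $N\mathbf w=N\bx-N\by$, and $z$ if
there is none. A candidate other than $\bx-\by$ passes this test with
probability at most $2^{-nR}$. If none passes, the output is a fixed
function of $f$ and lies within $D$ of $f$. The failure probability is at
most $\epsilon_n$ for large $n$, and the simulation is as in
Appendix~\ref{app:Main}.

For the Hamming distance, one of two probabilities that differ by more
than $2D$ is farther than $D$ from $1/2$. The symmetric choice approaches
this limit, so $H_\psi(D)=h(\frac12-D)$.

\section{Proof of Lemma~\ref{lem:Transcript}}\label{app:Transcript}

Let $A_\tau(\bx)$ be the probability, over Alice's local randomness, that
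she sends the outgoing messages of $\tau$ when she is given its initial
string and its incoming messages. Let $B_\tau(\by)$ be the probability,
over all other randomness, that her initial string and incoming messages
are those of $\tau$ when the other parties are given its outgoing
messages. The transcript equals $\tau$ exactly when both of these
independent events occur. Given $\tau$, Alice's local randomness is
conditioned only on the first event. This proves (a).

In (b), the two transcript distributions are each within $\epsilon$ of
the same simulated distribution. Their $L_1$ distance is therefore at
most $4\epsilon$.

For (c) in the dealer model, take $\omega_\by(\tau):=B_\tau(\by)$ and use
$A_\tau\le1$. For each fixed string of outgoing messages, the values
$B_\tau(\by)$ sum to one. There are at most $2^{n\ell}$ such strings.

In the plain model, let $T$ consist of the $t$ neighbors whose links with
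Alice carry the most bits. Her other links carry at most $n\ell(d-t)/d$
bits. Let $\tau_T$ consist of the public string and the messages between
Alice and $T$. It is part of the view of $T$. Its law is thus within
$\epsilon$ of a distribution $Q_{\by,v}$ that depends only on $\by$ and
on $v=(f_i)_{i\in T}$. The tuple $v$ takes at most $(n+1)^{O(1)}$ values.
Put $\omega_\by(\tau):=\sum_vQ_{\by,v}(\tau_T)$, which has the stated
mass. With $\mathcal S_T:=\{\tau_T:\tau\in\mathcal S\}$,
\[
\Pr[\tau\in\mathcal S|\bx,\by]\le\epsilon+Q_{\by,v}(\mathcal S_T)
\le\epsilon+\omega_\by(\mathcal S).
\]

\section{Proof of Lemma~\ref{lem:Local}}\label{app:Local}

By subtracting one entry from each row of $\phi$ and dividing by $g$, we
may assume $g=1$. If $x_l=a$, then
$|\Ex e^{i\theta\phi(a,y_l)}|^2\le1-(\eta/|\cY|)^2\chi_a(\theta)$, where
\[
\chi_a(\theta):=\sum_{b,b'}
\Big(1-\cos\big(\theta(\phi(a,b)-\phi(a,b'))\big)\Big).
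\]
Since $g=1$, the function $\sum_a\chi_a$ vanishes on $[-\pi,\pi]$ only at
zero, where its second derivative is positive. It is thus at least
$c\theta^2$ on this interval. Each symbol occurs at least $\beta n$
times, so
\[
|\Ex e^{i\theta Z}|\le e^{-cn\theta^2},\qquad|\theta|\le\pi.
\]
Some row is not constant, so the variance $v$ of $Z$ lies between $cn$
and $Cn$. The summands are bounded, and Taylor expansion gives
$\Ex e^{i\theta(Z-\Ex Z)/\sqrt v}\to e^{-\theta^2/2}$ uniformly on
bounded sets. Fourier inversion and dominated convergence now give
\[
\sup_{z\in\mathbb Z}\Big|\sqrt{2\pi v}\,\Pr[Z=z]
-e^{-(z-\Ex Z)^2/(2v)}\Big|\to0.
\]
All these estimates are uniform over the permitted $\bx$, $L$ and laws of
$\by$. The Gaussian term is bounded away from zero for
$|z-\Ex Z|\le K\sqrt n$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:Pair}}\label{app:Pair}

We construct a modification of $\by$ that raises $s(\bx,\by)$ by $\sigma$
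and preserves $s(\bx',\by)$.

\emph{Choice of positions.} For each $a'\in\cX$, let $\pi(a')$ be a most
frequent symbol of $\bx$ among the positions where $\bx'$ equals $a'$.
More than $\beta n$ positions have $x_l\ne\pi(x'_l)$. If $\pi$ is a
permutation, this is the hypothesis on $\dist$. If not, $\pi$ misses a
symbol, and that symbol occurs at least $2\beta n$ times in $\bx$.

Hence there are $a'$ and $a_2\ne a_1:=\pi(a')$ such that the pair
$(a_2,a')$ occurs at least $\beta n/|\cX|^2$ times in $(\bx,\bx')$. The
pair $(a_1,a')$ occurs at least as often. Put
$m:=\lfloor\beta n/(|\cX|^2|\cY|)\rfloor$. For $i=1,2$, choose a set
$L_i$ of $m$ positions on which $(x_l,x'_l)=(a_i,a')$ and $\bu$ is
constant. Since $2m\le\beta n/4$, every symbol occurs in $\bx$ at least
$\beta n$ times outside $L_1\cup L_2$.

\emph{A typical event.} On each $L_i$ the entries of $\by$ are i.i.d.
Let $\cA$ be the event that, on both sets, the count of every symbol is
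within $\sqrt n$ of its mean. The variances of these counts add up to at
most $2m$, so Chebyshev's inequality gives $\Pr[\cA]\ge1/2$. On $\cA$,
the contribution of $L_1\cup L_2$ to $s(\bx,\by)$ is within $O(\sqrt n)$
of its mean. Condition on these entries, and apply Lemma~\ref{lem:Local}
to the other positions. This gives
\begin{equation}\label{eqn:Mass}
\Pr[\cA,\ s(\bx,\by)=s]\ge c/\sqrt n\qquad(s\in W).
\end{equation}

\emph{The modification.} The symbols $a_1,a_2$ are not equivalent, so
there are $b_1,b_2$ for which $\Delta$ in (\ref{eqn:Delta}) is positive.
The number $j:=\sigma/\Delta$ is an integer and is $O(\sqrt n)$. On
$\cA$, form $\tilde\by$ from $\by$ as follows. In $L_1$, change $j$
uniformly chosen occurrences of $b_2$ to $b_1$. In $L_2$, change $j$
uniformly chosen occurrences of $b_1$ to $b_2$. This is possible for
large $n$, because all counts are of order $n$. Then
\begin{equation}\label{eqn:Move}
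s(\bx,\tilde\by)=s(\bx,\by)+\sigma,\qquad s(\bx',\tilde\by)=s(\bx',\by).
\end{equation}

The modification translates the two count vectors by fixed amounts. Given
the counts, the entries of both $\by$ and $\tilde\by$ are uniformly and
independently arranged on $L_1$ and $L_2$. Let $N_b$ and $q_b$ be the
counts and the symbol probabilities on $L_1$. Changing one $b_2$ to $b_1$
multiplies the multinomial probability of the counts by
\[
\frac{N_{b_2}/q_{b_2}}{(N_{b_1}+1)/q_{b_1}}
=\frac{m+O(\sqrt n)}{m+O(\sqrt n)}=1+O(n^{-1/2}).
\]
This estimate holds throughout the $j$ changes, and likewise on $L_2$.
The product of the $2j$ factors therefore lies between two positive
constants. Hence
\begin{equation}\label{eqn:Dom}
\Pr[\cA,\ \tilde\by=\mathbf z]\le C\Pr[\by=\mathbf z]
\qquad(\mathbf z\in\cY^n).
\end{equation}

\emph{Conclusion.} Put
$e(\mathbf z):=|G(s(\bx,\mathbf z))-G'(s(\bx',\mathbf z))|$. On $\cA$,
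equation (\ref{eqn:Move}) gives
\[
|G(s(\bx,\by)+\sigma)-G(s(\bx,\by))|\le e(\by)+e(\tilde\by).
\]
Multiply by the indicator of $\cA$ and take expectations. Bound the left
side from below by (\ref{eqn:Mass}), and the right side from above by
(\ref{eqn:Dom}).

\section{Proof of Lemma~\ref{lem:Converse}}\label{app:Converse}

Since $R(D,E)>0$, we have $|\cX|\ge2$. Throughout, $n$ is large.

\emph{Step 1: Parameters.} Choose $P,P'$ with a common $X$-marginal $p$,
with $f(P)-f(P')>2D$ and with $J_E(P),J_E(P')>R$. By mixing both with the
same small amount of the uniform distribution, we may assume that $p$ has
full support. Let $P_0$ be the product of $p$ and the uniform
distribution on $\cY$. Let $\mathcal K$ be the convex hull of $P$, $P'$
and $P_0$. Conditional entropy is concave and $H_{P_0}(X|Y)=H(p)$. So
there is $\gamma>0$ such that, for all $V\in\mathcal K$,
\begin{equation}\label{eqn:Slack}
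H(p)\ge R+5\gamma,\qquad H_V(X|Y)+E\ge R+5\gamma.
\end{equation}
Put $f_V:=(1-\eta)f(V)+\eta f(P_0)$. Choose $\eta>0$ so small that the
interval $I:=\{f_V:V\in\mathcal K\}$ has length $|I|>2D$. This interval
contains $f(P_0)$. Choose $\beta<\frac13\min_ap(a)$ so small that every
$\dist$-ball of radius $2\beta n$ has at most $2^{\gamma n}$ elements.

Let $\cC$ be the class of a type $p_n=p+O(1/n)$, and let $\mu$ be the
uniform distribution on $\cC$. Every symbol occurs at least $2\beta n$
times in each member of $\cC$. For $\bx\in\cC$, all values $s(\bx,\by)$
lie in a single residue class $\Lambda$ modulo $g$. Let $\mathcal N(\bx)$
be the set of members of $\cC$ within distance $\beta n$ of $\bx$. Put
\[
\Gamma:=2^{n(E-\gamma)},\qquad\lambda:=\sqrt n\,(1+\Gamma)\,\epsilon.
\]
For $\bx\in\cC$ and $s\in\mathbb Z$, fix a sequence $\by_{\bx,s}$ with
$s(\bx,\by_{\bx,s})=s$. If there is none, choose it arbitrarily. Put
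$G_{\tau,\bx}(s):=B_\tau(\by_{\bx,s})$.

\emph{Step 2: Exceptional inputs.} Define the measure
$\nu_\tau(\bx):=\mu(\bx)A_\tau(\bx)$ on $\cC$, and let $\alpha_\tau$ be
its total mass. Let $\cE_\tau$ be the set of $\bx\in\cC$ for which
\[
A_\tau(\bx)>2^{n(R+\gamma)}\alpha_\tau\quad\text{or}\quad
\nu_\tau(\mathcal N(\bx))>\alpha_\tau/2.
\]
By Markov's inequality, the first condition holds on a set of
$\mu$-measure at most $2^{-n(R+\gamma)}$. Any two sequences that satisfy
the second have intersecting neighborhoods. All such sequences therefore
lie in one ball of radius $2\beta n$, and there are at most
$2^{\gamma n}$ of them. Also $|\cC|\ge2^{n(R+4\gamma)}$ by
(\ref{eqn:Slack}). So $\mu(\cE_\tau)\le2^{1-n(R+\gamma)}$. For any fixed
$\by$ and for $\bx\sim\mu$, property (c) now gives
\begin{equation}\label{eqn:Exceptional}
\Pr[\bx\in\cE_\tau]\le\epsilon+\sum_\tau\omega_\by(\tau)\mu(\cE_\tau)
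\le\epsilon+2^{1-\gamma n}.
\end{equation}

We compare transcript distributions outside the exceptional sets by means
of the pseudometric
\[
\rho(s,s'):=\sum_\tau\sum_{\bx\in\cC\setminus\cE_\tau}\nu_\tau(\bx)
\big|G_{\tau,\bx}(s)-G_{\tau,\bx}(s')\big|.
\]

\emph{Step 3: One window.} Fix $V\in\mathcal K$, and let
$W_V:=\{s\in\Lambda:|s-nf_V|\le\sigma\}$. We show, with $C$ independent
of $V$, that
\begin{equation}\label{eqn:Window}
\sum_{s\in W_V}\rho(s,s+\sigma)\le C\lambda.
\end{equation}

Choose a joint type $V_n=V+O(1/n)$ with first marginal $p_n$. Let
$(\bx,\bu)$ be uniform on its type class, and let $\by$ be a noisy copy
of $\bu$. Then $\bx\sim\mu$. The conditional law of $\bx$ given $\bu$
satisfies
\[
\mu(\bx|\bu)\le2^{-n(H_V(X|Y)-\gamma)}.
\]
Moreover, $\Ex[s(\bx,\by)|\bx,\bu]=nf_V+O(1)$. So $W_V$ is contained in
the set $W$ of Lemma~\ref{lem:Pair}.

For every $\bx\in\cC$, whatever its joint type with $\bu$, define
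\begin{align*}
e_{\tau,\bu}(\bx)&:=\Ex_{\by|\bu}
\big|B_\tau(\by)-G_{\tau,\bx}(s(\bx,\by))\big|,\\
\delta_\tau(\bx)&:=\frac1{\sqrt n}\sum_{s\in W_V}
\big|G_{\tau,\bx}(s+\sigma)-G_{\tau,\bx}(s)\big|.
\end{align*}
Property (b) holds for all inputs. Hence, for all $\bx\in\cC$ and all
$\bu$,
\begin{equation}\label{eqn:Errors}
\sum_\tau A_\tau(\bx)\,e_{\tau,\bu}(\bx)\le4\epsilon.
\end{equation}
If $\mu(\bx|\bu)>0$ and $\bx'\in\cC\setminus\mathcal N(\bx)$, then
Lemma~\ref{lem:Pair} and the triangle inequality give
\begin{equation}\label{eqn:Partner}
\delta_\tau(\bx)\le C\big(e_{\tau,\bu}(\bx)+e_{\tau,\bu}(\bx')\big).
\end{equation}

Define a second measure on $\cC$ by
\[
\nu_{\tau,\bu}(\bx):=\mu(\bx|\bu)\,A_\tau(\bx)\,
\mathbf 1\{\bx\notin\cE_\tau\},
\]
and let $\alpha_{\tau,\bu}$ be its total mass. Write $\nu[F]$ for
$\sum_\bx\nu(\bx)F(\bx)$. We claim that
\begin{equation}\label{eqn:Claim}
\nu_{\tau,\bu}[\delta_\tau]\le3C\,\nu_{\tau,\bu}[e_{\tau,\bu}]
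+2C\,\Gamma\,\nu_\tau[e_{\tau,\bu}],
\end{equation}
with the constant of (\ref{eqn:Partner}). We may assume
$\alpha_{\tau,\bu}>0$, and then $\alpha_\tau>0$. Let $\bx$ be in the
support of $\nu_{\tau,\bu}$.

Suppose first that $\alpha_{\tau,\bu}\le\Gamma\alpha_\tau$. Since
$\bx\notin\cE_\tau$, at least half of the mass of $\nu_\tau$ lies outside
$\mathcal N(\bx)$. So some $\bx'\notin\mathcal N(\bx)$ has
$e_{\tau,\bu}(\bx')\le2\nu_\tau[e_{\tau,\bu}]/\alpha_\tau$. Inserting
this into (\ref{eqn:Partner}) and summing against $\nu_{\tau,\bu}$ gives
(\ref{eqn:Claim}).

Suppose now that $\alpha_{\tau,\bu}>\Gamma\alpha_\tau$. On the support of
$\nu_{\tau,\bu}$ we have $A_\tau\le2^{n(R+\gamma)}\alpha_\tau$. By
(\ref{eqn:Slack}),
\begin{align*}
\nu_{\tau,\bu}(\mathcal N(\bx))
&\le2^{\gamma n}\,2^{-n(H_V(X|Y)-\gamma)}\,2^{n(R+\gamma)}\alpha_\tau\\
&\le2^{-\gamma n}\,\Gamma\alpha_\tau\le\alpha_{\tau,\bu}/2.
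\end{align*}
So some $\bx'\notin\mathcal N(\bx)$ has
$e_{\tau,\bu}(\bx')\le2\nu_{\tau,\bu}[e_{\tau,\bu}]/\alpha_{\tau,\bu}$.
Again (\ref{eqn:Partner}) gives (\ref{eqn:Claim}).

Sum (\ref{eqn:Claim}) over $\tau$ and average over $\bu$. The left side
becomes $n^{-1/2}\sum_{s\in W_V}\rho(s,s+\sigma)$, because neither
$\cE_\tau$ nor $\delta_\tau$ depends on $\bu$. By (\ref{eqn:Errors}), the
right side is at most $(12+8\Gamma)C\epsilon$. This proves
(\ref{eqn:Window}).

\emph{Step 4: Crossing the interval.} The set $\Lambda\cap nI$ is covered
by $O(\sqrt n)$ windows $W_V$, and $\rho$ does not depend on $V$. Hence
\[
\sum_{s\in\Lambda\cap nI}\rho(s,s+\sigma)\le C\sqrt n\,\lambda.
\]
The class $\Lambda$ splits into $\sigma/g\ge\sqrt n$ residue classes
modulo $\sigma$. One of them contributes at most $C\lambda$ to this sum.
Let $\Lambda'$ be its intersection with $nI$. By the triangle inequality,
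\begin{equation}\label{eqn:Chain}
\rho(s,s')\le C\lambda\qquad(s,s'\in\Lambda').
\end{equation}
Every $s\in\Lambda'$ lies in some $W_V$, and every $\bx\in\cC$ has joint
type $V_n$ with some $\bu$. By Lemma~\ref{lem:Local}, the value $s$ is
then attained, so $s(\bx,\by_{\bx,s})=s$.

\emph{Step 5: The exceptional mass.} Let $w(s)$ be the probability that
$\bx\in\cE_\tau$ when $\bx\sim\mu$ and the protocol runs on
$(\bx,\by_{\bx,s})$. We first bound it at one point of $\Lambda'$.

Take $\by$ uniform and independent of $\bx$. The law of $s(\bx,\by)$ is
then the same for all $\bx\in\cC$, and its mean is $nf(P_0)+O(1)$. By (b)
and (\ref{eqn:Exceptional}),
\[
\sum_s\Pr[s(\bx,\by)=s]\,w(s)\le3\epsilon+2^{1-\gamma n}.
\]
Choose $s_0\in\Lambda'$ within $\sigma$ of $nf(P_0)$.
Lemma~\ref{lem:Local} gives $w(s_0)\le C\sqrt n(\epsilon+2^{-\gamma n})$.
Next, observe that
\[
1-w(s)=\sum_\tau\sum_{\bx\in\cC\setminus\cE_\tau}
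\nu_\tau(\bx)\,G_{\tau,\bx}(s),
\]
so that $|w(s)-w(s_0)|\le\rho(s,s_0)$. With (\ref{eqn:Chain}), this gives
$w(s)\le C\lambda+o(1)$ on all of $\Lambda'$.

\emph{Step 6: Distortion.} Let $s_-$ and $s_+$ be the least and the
greatest element of $\Lambda'$. Then $s_+-s_-\ge n|I|-2\sigma$. Consider
the transcript distributions on the inputs $(\bx,\by_{\bx,s_-})$ and
$(\bx,\by_{\bx,s_+})$. On average over $\bx\sim\mu$, their $L_1$ distance
is at most
\[
\rho(s_-,s_+)+w(s_-)+w(s_+)\le C\lambda+o(1).
\]
Fix an $\bx$ that meets this bound. By (a), the two laws of $\hat F$ have
a common part of mass at least $1-C\lambda-o(1)$. For any value of
$\hat F$, its distances to $s_-/n$ and $s_+/n$ add up to at least
$(s_+-s_-)/n$. The distortion is therefore at least
\[
\tfrac12\,|I|\,(1-C\lambda)-o(1).
\]
Since $|I|>2D$, there is $c>0$ with $\frac12|I|(1-Cc)>D+c$. For large
$n$, a distortion of at most $D+c$ then forces $\lambda\ge c$.

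\end{document}
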